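\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\var}{var}
\title{Square Root Suffices for Over-parametrization\\ via Averaging along the Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that gradient descent from the standard random initialization trains a two-layer ReLU network of width $\wt O(d)$ to zero squared loss on $n\le d^2/\poly(\log d)$ random points in dimension $d$. The labels may be any bounded numbers independent of the inputs. At the top of this range the width is $\wt O(\sqrt n)$ and the number of parameters is $\wt O(n)$, which is optimal up to logarithmic factors. In that regime this answers the second open problem of [Song and Yang' 2019], and improves the best previous width from $n^2$ to $\sqrt n$.
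\end{abstract}

\section{Introduction}

A two-layer network with $m$ neurons and $d$-dimensional inputs has $md$ first-layer weights. In experiments, gradient descent fits $n$ labels once $md$ exceeds $n$ by a modest factor \cite{os20}. The convergence proofs for ReLU networks ask for much more. Following Li and Liang \cite{ll18}, Du, Zhai, Poczos and Singh \cite{dzps19} showed that width $n^6$ is enough. Song and Yang \cite{sy19} lowered this to $n^4$, and to $n^2$ for nearly orthogonal data. They also recorded two problems of Yin Tat Lee. The first asks for width $n\poly(\log n)$. The second is stronger:

\emph{Does gradient descent reach zero loss with only $md=n\poly(\log n)$ parameters?}

For inputs uniform on the sphere, Oymak and Soltanolkotabi \cite{os20} obtained width $n^4/d^3$ when $d\le n\le cd^2$. Razborov \cite{r22} improved this to $n+n^4/d^4$. With both layers trained, width $n^{1.25}$ suffices \cite{pc22}. All of these bounds require at least one neuron per data point.

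A nearly linear number of parameters is known to suffice for several related problems. These include the linearized network \cite{mz22}, constructions that do not use gradient descent \cite{belm20}, and training from a duplicated and rescaled initialization \cite{d20,bam22}. Duplication makes the initial output zero, and rescaling then keeps the network close to its linearization; see also \cite{mosw22}. With independent weights there is no such freedom, because cancelling the initial output already moves the weights by about $\sqrt n$.

In this work we keep the network, the loss, the initialization and the algorithm of \cite{dzps19,sy19}, and make two contributions.
\begin{itemize}
\item For random inputs with $n=\wt\Theta(d^2)$, we answer the second problem affirmatively. For all $n\le d^2/\poly(\log d)$, we show that width $\wt O(d)$ suffices.
\item We show that the training trajectory is stable, although the ReLU gradient is discontinuous. The motion of the neurons averages the discontinuities out.
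\end{itemize}

\subsection{Our Results}

\begin{theorem}[Informal of Theorem~\ref{thm:main}]
Let $d\le n\le d^2/\poly(\log d)$. Let the inputs be uniform on the sphere, and let the labels be bounded and independent of the inputs. If $m\ge d\poly(\log d)$, then with high probability gradient descent converges to zero loss. It reaches loss $\epsilon_0$ in $O((n/d)\log(n/\epsilon_0))$ iterations.
\end{theorem}

\begin{table}[h]
\caption{Widths for training the first layer of a ReLU network on random inputs with $d\le n\le d^2$, up to logarithmic factors. The second row is the specialization computed in \cite{r22}.}
\centering
\begin{tabular}{|l|l|l|l|}\hline
{\bf Reference} & $m$ & $m$ at $n=d^2$ & {\bf Labels}\\\hline
\cite{dzps19} & $n^6$ & $n^6$ & arbitrary\\\hline
\cite{sy19} & $n^4/d^2$ & $n^3$ & arbitrary\\\hline
\cite{os20} & $n^4/d^3$ & $n^{2.5}$ & arbitrary\\\hline
\cite{r22} & $n+n^4/d^4$ & $n^2$ & arbitrary\\\hline
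Theorem~\ref{thm:main} & $d$ & $n^{0.5}$ & independent of the inputs\\\hline
Lower bound & $n/d$ & $n^{0.5}$ & independent of the inputs\\\hline
\end{tabular}
\end{table}

The lower bound is a dimension count. If $md<n$, the attainable prediction vectors form a null set, so labels uniform in $[-1,1]^n$ almost surely cannot be fitted.

Our theorem has three limitations. It meets the lower bound only when $n$ is within logarithmic factors of $d^2$. It does not allow labels chosen after the inputs. Its logarithmic exponent is a very large constant.

\subsection{Technical Overview}

The framework of \cite{dzps19,sy19} controls the Gram matrix on a ball that contains the trajectory. A Frobenius ball cannot work when $m\ll n$. The weights travel a distance of order $\sqrt n$, while a move of size $\sqrt m$ can switch off every neuron on one input. So we must show that the trajectory singles out no input.

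Suppose the trajectory were a Lipschitz function of the Gaussian variables behind the data and the initialization. Then Gaussian isoperimetry and symmetry would make every input, neuron and direction behave like a typical one. The difficulty is the Lipschitz property. Turning a neuron by an angle $\gamma$ changes a $\gamma$ fraction of its activations. This changes its gradient by a relative amount $\sqrt\gamma$, which is much larger than $\gamma$.

We recover the missing factor by integrating in time. Each neuron moves along a nearly straight line, so the set of inputs on which two nearby neurons disagree is constantly renewed. We prove a Lipschitz bound for the time integral of the gradient along translates of the trajectory. Young's method \cite{y36} extends the bound to perturbations that vary in time. Averaging a rough vector field along a curve is an idea from the theory of regularization by noise \cite{cg16}. Here the curve is produced by the field itself.

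To break that dependence we split the ReLU derivative into frequency bands. For the band at frequency $1/\gamma$, we resample one coordinate of the data by an amount slightly larger than $\gamma$. This fully randomizes the band. By stability, it turns the neuron by only about $\gamma$. Thus stability implies averaging and averaging implies stability, and we close the loop by induction on time.

We carry this out for a slightly smoothed flow. We then show that gradient descent on the ReLU network follows that flow until the residual is below $\sqrt m$. From that point a ball argument finishes the proof.

\subsection{Open Problems}

\begin{open}
Does $md\ge n\poly(\log n)$ suffice for random inputs and independent labels when $n$ is polynomially smaller or larger than $d^2$?
\end{open}

\paragraph{Roadmap}
Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} derives the theorem from the main estimates. Appendix~\ref{sec:tools} collects tools, and Appendix~\ref{sec:missing} proves the lemmas of Section~\ref{sec:main}. Appendix~\ref{sec:stab} proves stability. Appendix~\ref{sec:avg} proves averaging and completes the induction.

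\paragraph{Notation}
Let $L=\log d$, with $d$ sufficiently large. We write $A\lesssim B$ or $A=\wt O(B)$ if $|A|\le L^CB$ for an absolute constant $C$. A quantity is \emph{negligible} if it is $d^{-\omega(1)}$, and \emph{w.o.p.} means with negligible failure probability. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\circ$ is the entrywise product, $\hat w=w/\|w\|$ and $\sgn(0)=1$. The norm $\|\cdot\|_{L^2}$ refers to time.

For a path $\delta$, let $\var(\delta)^2$ be the supremum of $\sum_i\|\delta(t_{i+1})-\delta(t_i)\|^2$ over partitions. For a path $Y$ with $Y(0)=0$, let $Y(I)$ be its increment on the interval $I$. Put
\[
V(\delta)=\sup_t\|\delta(t)\|+\var(\delta),\qquad [Y]=\sup_I\frac{\|Y(I)\|}{\sqrt{|I|}}+d^{-20}\|\dot Y\|_{L^2}.
\]
For matrix paths we sum over rows: $\tn{\delta}^2=\sum_rV(\delta_r)^2$ and $[Y]^2=\sum_r[Y_r]^2$. All time intervals have length $O(L)$, so $\tn{Y}^2\lesssim[Y]^2\lesssim\int\|\dot Y\|_F^2$.

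\section{Problem Formulation}\label{sec:problem}

The inputs are $x_j=g_j/\|g_j\|$ for $j\in[n]$, with $g_j\sim\N(0,I_d)$. They are the rows of $X$. The labels $y\in[-1,1]^n$ are fixed. The prediction vector $f(W)\in\R^n$ is
\[
f(W)_j=\frac1{\sqrt m}\sum_{r=1}^ma_r\max\{w_r^\top x_j,0\}.
\]
The signs $a_r$ are uniform in $\{\pm1\}$ and are not trained. The rows $w_r^0$ of $W_0$ are drawn from $\N(0,I_d)$. All these variables are independent. With $\sigma(z)=\one_{z\ge0}$, the Jacobian acts on $U\in\R^{m\times d}$ by
\[
(J(W)U)_j=\frac1{\sqrt m}\sum_ra_r\sigma(w_r^\top x_j)\,u_r^\top x_j .
\]
Gradient descent on $\frac12\|y-f(W)\|^2$ is
\[
W_{k+1}=W_k+\eta J(W_k)^\top(y-f(W_k)).
\]

\section{Square Root Suffices}\label{sec:main}

Let $\theta=L^{-C_0}$ for a large absolute constant $C_0$. No exponent hidden in $\lesssim$ depends on $C_0$, so $\wt O(\theta)=o(1)$. We assume
\begin{equation}\label{eq:range}
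d\le n\le\theta^{120}d^2,\qquad\theta^{-120}d\le m\le d^{10}.
\end{equation}

\begin{table}[h]
\caption{Table of Parameters.}
\centering
\begin{tabular}{|l|l|l|}\hline
{\bf Symbol} & {\bf Choice} & {\bf Comment}\\\hline
$\alpha$ & $n/d\le\theta^{120}d$ & Order of $\|X\|^2$\\\hline
$\rho$ & $\sqrt{n/(md)}\le\theta^{120}$ & Angle through which a neuron turns\\\hline
$F$ & $\theta^{15}\sqrt{m/d}\ge\theta^{-45}$ & Allowed size of one residual\\\hline
$\gamma_*$ & $\theta^{-2}/\sqrt d$ & Smoothing scale\\\hline
$s(t)$ & $e^{-t/4}$ & Decay of the residual\\\hline
$T$ & $s(T)\sqrt n=\theta^7\sqrt m$ & End of the first phase\\\hline
\end{tabular}
\end{table}

\subsection{Bounding changes of the Jacobian}

The affine part of the network produces $d+1$ large singular values, which we separate from the rest. Let $c_d=\E|v^\top x_1|$ for a unit vector $v$, and let $B=\frac12[X,\ c_d\one]$. Define $Q(W):\R^d\times\R\to\R^{m\times d}$ by $Q(W)(v,\lambda)_r=a_r(v+\lambda\hat w_r)/\sqrt m$. Then $J=J^\circ+BQ^\top$, where row $j$ of $J^\circ(W)$ is $\varphi_W(x_j)$ and
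\[
\varphi_W(x)_r=\frac{a_r}{2\sqrt m}\big(\sgn(w_r^\top x)x-c_d\hat w_r\big),\qquad\E_x\varphi_W(x)=0 .
\]
Let $P$ be the projection onto the orthogonal complement of the range of $B$. We also put
\[
S(W)=(\sgn(w_r^\top x_j))_{j,r},\qquad\beta(W)=W^\top a/\sqrt m,\qquad p_j=a\circ\sigma(W_0x_j)/\sqrt m .
\]
A subscript $0$ means evaluation at $W_0$. With $\bar y$ the mean label, set
\[
\wt e_j=y_j-\bar y-\langle\varphi_0(x_j),W_0\rangle,\qquad\xi=J_0^{\circ\top}\wt e-\E_X[J_0^{\circ\top}\wt e\,]\in\R^{m\times d}.
\]
The row $\xi_r$ will be the direction in which neuron $r$ travels.

\begin{lemma}[Initialization]\label{lem:init}
The following hold w.o.p., for all $j$ and all $r\ne r'$.
\begin{enumerate}
\item[(I1)] Each sign occurs at least $m/3$ times in $a$. The norms $\|g_j\|$ and $\|w_r^0\|$ are within $L$ of $\sqrt d$. We have $|\langle\hat w_r^0,\hat w_{r'}^0\rangle|\le L/\sqrt d$, $|\langle w_r^0,x_j\rangle|\le L$, $\|W_0\|\le2\sqrt m$ and $\|X\|\le3\sqrt\alpha$. For every $b>0$, at most $2bm+L^3$ entries of $W_0x_j$ lie in $[-b,b]$.
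\item[(I2)] Any $d$ rows of $X$ form a matrix of norm at most $L$. For every unit $v$ and $\gamma>0$, we have $\#\{j:|v^\top x_j|\le\gamma/\sqrt d\}\lesssim n\gamma+d$.
\item[(I3)] $|f(W_0)_j|+|\beta_0^\top\hat w_r^0|\lesssim1$, $\ \|W_0^\top p_j\|+\|\beta_0\|\lesssim\sqrt d$ and $\|S_0\|^2\lesssim m\alpha$.
\item[(I4)] $\|J_0^\circ J_0^{\circ\top}-\frac14I\|+\|J_0^\circ Q_0\|+\|Q_0^\top Q_0-I\|\lesssim\theta^{60}$.
\item[(I5)] $\|\xi\|^2\lesssim\alpha$, $\ \|\xi_r\|\ge c\rho\sqrt d$ and $|\xi_r^\top\hat w_r^0|\lesssim\rho$. If $\alpha\ge L^4$, then $B^\top B\succeq\frac\alpha{10}I$ and $\|J_0^{\circ\top}P(y-f(W_0))-\xi\|_F\lesssim\alpha+\sqrt d$.
\end{enumerate}
\end{lemma}

Call $j$ \emph{exceptional} for a unit vector $v$ if $|v^\top x_j|>L/\sqrt d$. By (I2) at most $d$ indices are exceptional, and for every $b\in\R^n$,
\begin{equation}\label{eq:loc}
\|b\circ Xv\|\lesssim\|b\|/\sqrt d+\|b\|_\infty .
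\end{equation}
By (I1) we always have $\|J\|\le3\sqrt\alpha$, and the block of $J$ belonging to one neuron has norm at most $3\rho$.

\begin{lemma}[Perturbed $W$]\label{lem:jac}
W.o.p.\ the following holds for all $\tau\in[\theta^{60},\theta]$ and $M\ge1$. Suppose $\max_r\|w_r-w_r^0\|\le\tau\sqrt d$ and $\|W\|\le M\sqrt m$. After restricting to the rows $j$ with $\|(W-W_0)x_j\|\le\tau\sqrt m$,
\[
\|J^\circ(W)-J_0^\circ\|+\|S(W)-S_0\|/\sqrt{md}\lesssim M\tau^{1/6}.
\]
\end{lemma}

Both proofs are in Appendix~\ref{sec:missing}. Let $\cR(\tau)$ be the convex set of all $W$ with
\[
\max_r\|w_r-w_r^0\|\le\tau\sqrt d,\qquad\max_j\|(W-W_0)x_j\|\le\tau\sqrt m,\qquad\|W\|\le10\sqrt m .
\]

\subsection{Loss is decreasing while no input is singled out}

\begin{lemma}\label{lem:step}
Let $\eta\le1/(20\alpha)$ and $W_k,W_{k+1}\in\cR(\theta^6)$. Write $e=y-f(W_k)$. Then
\[
\|y-f(W_{k+1})\|^2\le\|e\|^2-\eta\|J(W_k)^\top e\|_F^2,\qquad\|J(W_k)^\top e\|_F^2\ge\|e\|^2/5 .
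\]
\end{lemma}
\begin{proof}
By (I4), $\|J_0^\top e\|_F^2=(1+o(1))(\|e\|^2/4+\|B^\top e\|^2)$. By Lemma~\ref{lem:jac}, every $W\in\cR(\theta^6)$ satisfies $\|(J(W)-J_0)^\top e\|_F\lesssim\theta(\|e\|+\|B^\top e\|)$. This gives the second inequality.

The new residual is $e-\eta\bar JJ(W_k)^\top e$, where $\bar J$ is the average of $J$ along the step. Its squared norm is at most $\|e\|^2-\eta(2-o(1)-9\alpha\eta)\|J(W_k)^\top e\|_F^2$.
\end{proof}

\subsection{The smoothed flow}

In this subsection, and in everything that refers to it, we assume $T\ge1$. Then $\alpha\ge\theta^{-106}$, $m\le d^2$ and $T\le4L$.

Let $f_*,J_*,S_*$ be the averages of $f,J,S$ over $W+\gamma_*G$, where $G$ is a standard Gaussian matrix. This replaces $\sigma$ by $\sigma_*(z)=\Phi(z/\gamma_*)$, with $\Phi$ the normal distribution function. Put $J_*^\circ(W)=J_*(W)-BQ(W)^\top$. Since $\sqrt\alpha\gamma_*\le\theta^{58}$, averaging shows that Lemma~\ref{lem:jac} also holds for $J_*^\circ$ and $S_*$. The smoothed flow is
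\[
\dot W=J_*(W)^\top e,\qquad e=y-f_*(W),\qquad W(0)=W_0 .
\]
It is used only in the analysis. We write $K(t)=J_0^\circ+BQ(W(t))^\top$.

For a neuron $r$, an interval $I$ and a shift $u\in\R^d$, define the occupation vector and the integrated Hessian by
\begin{align*}
b_{r,I,u}(\gamma)_j&=\int_I|e_j|\,\one\{|(w_r+u)^\top x_j|\le\gamma\}\,dt,\\
A_{r,I,u}&=\frac1{\sqrt m}\int_I\sum_je_j\,\sigma_*'((w_r+u)^\top x_j)\,x_jx_j^\top\,dt .
\end{align*}
We regard $a$ as fixed and call $(g_1,\dots,g_n,W_0,y)$ a \emph{sample}.

\begin{definition}[Good sample]
A sample is good up to time $t_1\le T$ if the conclusions of Lemmas~\ref{lem:init}, \ref{lem:jac} and \ref{lem:maurey} hold, and the following hold for all $r$, $j$, $t\le t_1$ and $I\subset[0,t_1]$.
\begin{enumerate}
\item[(G1)] $\|w_r-w_r^0\|\le\theta^{60}\sqrt d$ and $|\beta(W)^\top\hat w_r^0|\le1/\theta$.
\item[(G2)] $|e_j|+|(Pe)_j|\le F$, $\ \|(W-W_0)x_j\|\le\theta^{60}\sqrt m$ and $\|W^\top p_j\|\le\theta^{20}\sqrt m$.
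\item[(G3)] $\sum_r\sup_{t\le t_1}\langle w_r-w_r^0,v\rangle^2\le m$ for every unit $v$.
\item[(G4)] $\|b_{r,I,u}(\gamma)\|\le\theta^{30}\gamma\sqrt{md|I|}+\theta^{14}\sqrt m\,|I|$ for $\gamma\ge d^{-2}$ and $\|u\|\le\sqrt d/100$.
\item[(G5)] $\|A_{r,I,u}\|\le\theta\sqrt{|I|}$ for $\|u\|\le\sqrt d/400$.
\end{enumerate}
\end{definition}

The next two lemmas are deterministic. They concern a good sample on $[0,t_1]$ and are proved in Appendix~\ref{sec:missing}.

\begin{lemma}[Shape of the flow]\label{lem:shape}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\tau\in[\theta^{60},\theta]$. If $W'\in\cR(\tau)$ and $\|W'-W(t)\|_F\le\theta^{-3}\sqrt m$, then $J(W')$ and $J_*(W')$ are within $\wt O(\tau^{1/6})$ of $K(t)$.
\item[(b)] $\|f_*(W)-f(W)\|\lesssim\theta^8\sqrt m$.
\item[(c)] $\|e\|\lesssim s\sqrt n$, $\ \|B^\top e\|\lesssim\sqrt{\alpha n}\,e^{-c\alpha t}+\theta^{10}s\sqrt n$ and $\|J_0^{\circ\top}Pe-s\xi\|_F\lesssim\theta s\sqrt n$.
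\item[(d)] $\int\|\dot W\|_F\lesssim\sqrt n$ and $\|(I-P)e\|_{L^2}+\|\beta(W)\|\lesssim\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Linear stability]\label{lem:linear}
Let $J_1(t),J_2(t)$ be within $\wt O(\theta)$ of $K(t)$. Suppose a Lipschitz path $\delta$ satisfies $\dot\delta=J_1^\top\epsilon+\dot Y$ with $\epsilon=-J_2\delta+\zeta$. Then
\[
\tn\delta+\|\epsilon\|_{L^2}\lesssim\|\delta(0)\|_F+\|\zeta\|_{L^2}+[Y].
\]
If the blocks of $J_1$ have norm at most $3\rho$, then also $V(\delta_r)\lesssim\|\delta_r(0)\|+\rho\|\epsilon\|_{L^2}+[Y_r]$.
\end{lemma}

Our main estimate is proved in Appendices~\ref{sec:stab} and \ref{sec:avg}.

\begin{proposition}[Averaging]\label{pro:good}
W.o.p.\ the sample is good up to time $T$. Moreover, w.o.p., for every $r$, every $I\subset[0,T]$ and every right-continuous path $\delta$ in $\R^d$ with $\sup\|\delta\|\le\sqrt d/400$,
\begin{equation}\label{eq:relu}
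\Big\|\frac1{\sqrt m}\int_I\sum_je_j\big(\sigma((w_r+\delta)^\top x_j)-\sigma_*(w_r^\top x_j)\big)x_j\,dt\Big\|\lesssim\sqrt{|I|}\,\big(\theta V(\delta)+\theta^{14}\big).
\end{equation}
\end{proposition}

\subsection{Convergence}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\le n\le d^2/\log^Cd$ and $d\log^Cd\le m\le d^{10}$, and fix $y\in[-1,1]^n$. With probability $1-d^{-\omega(1)}$ over the inputs and the initialization, for every $0<\eta\le d/(20n)$ and every $k\ge0$,
\[
\|y-f(W_k)\|^2\le(1-\eta/5)^k\,\|y-f(W_0)\|^2 .
\]
\end{theorem}

\begin{proof}
Take $C=120C_0$, so that \eqref{eq:range} holds. By Lemma~\ref{lem:step} it suffices to keep the iterates in $\cR(\theta^6)$. While the loss decreases, one step has Frobenius norm $\wt O(\sqrt d)$ and moves each row by $\wt O(\rho\sqrt d)$. Both are far below the margins used here, so we may argue by continuity.

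\paragraph{First phase.}
Suppose $T\ge1$. Let $W'(t)$ interpolate the iterates linearly, with $W'(k\eta)=W_k$, and let $W''(t)=W_{\lfloor t/\eta\rfloor}$. Put $\delta=W'-W$ and $\epsilon=f_*(W)-f(W'')$. Work up to the first time at which $\|\delta\|_F=\theta^7\sqrt m$ or some $\|\delta_r\|=\theta^7\sqrt d$, or up to $T$ if there is none. Until then the iterates lie in $\cR(\theta^6/2)$ and have spectral norm at most $4\sqrt m$.

By Lemma~\ref{lem:step}, the squared lengths of the steps sum to $\wt O(\eta n)=\wt O(d)$. In a single row they sum to $\wt O(\rho^2d)$. The sawtooth $D=W''-W'$ vanishes at multiples of $\eta$, so
\[
\tn D+\sqrt\alpha\,\Big(\int\|D\|_F^2\Big)^{1/2}\lesssim\sqrt d,\qquad V(D_r)\lesssim\rho\sqrt d .
\]
Let $\bar J$ be the average of $J$ between $W$ and $W''$. Then $\dot\delta=J(W'')^\top\epsilon+\dot Y$ and $\epsilon=-\bar J\delta+\zeta$, where
\[
\dot Y=(J(W'')-J_*(W))^\top e,\qquad\zeta=f_*(W)-f(W)-\bar JD .
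\]
Lemma~\ref{lem:shape}(b) gives $\|\zeta\|_{L^2}\lesssim\theta^8\sqrt m$. Eq.~\eqref{eq:relu} gives $[Y_r]\lesssim\theta V(\delta_r+D_r)+\theta^{14}$. By Lemma~\ref{lem:shape}(a) we may apply Lemma~\ref{lem:linear}. After absorbing the terms that carry a factor $\theta$, we get
\[
\tn\delta+\|\epsilon\|_{L^2}\lesssim\theta^8\sqrt m,\qquad V(\delta_r)\lesssim\sqrt\alpha\le\theta^{60}\sqrt d .
\]
So neither threshold is reached before $T$. At some $t\in[T-1,T]$ we have $\|\epsilon(t)\|\lesssim\theta^8\sqrt m$. By Lemma~\ref{lem:shape}(c), the corresponding iterate $W_{k_0}$ has residual of norm $\wt O(\theta^7\sqrt m)$. If $T<1$, the same is true for $k_0=0$ by (I3).

\paragraph{Second phase.}
Let $R_k=\|y-f(W_k)\|$. Lemma~\ref{lem:step} gives $\|W_{k+1}-W_k\|_F\le5(R_k-R_{k+1})$. So the rest of the path has length $\wt O(\theta^7\sqrt m)$. Each row moves by at most $3\rho\eta\sum_{k\ge k_0}R_k\lesssim\sqrt\alpha$. Hence the iterates never leave $\cR(\theta^6)$.
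\end{proof}

\section{Conclusion}

For random inputs with independent labels and $n=\wt\Theta(d^2)$, gradient descent on a ReLU network needs only polylogarithmically more parameters than interpolation itself. No change to the activation, the initialization or the algorithm is required. The proof replaces control of the Gram matrix on a large ball by stability of the trajectory, and this stability comes from integrating the gradient in time.

\appendix

\section{Probability and Integration Tools}\label{sec:tools}

Besides the scalar inequalities of Hoeffding and Bernstein, we use the following. In Lemma~\ref{lem:conc}, bounds on the summands need only hold w.o.p.\ when the summands are polynomially bounded, by truncation.

\begin{lemma}[\cite{t15,l01,v98}]\label{lem:conc}
Let $Z$ be a sum of independent terms of norm at most $\kappa$.
\begin{enumerate}
\item (Matrix Bernstein and Chernoff.) For centered matrices of size $\poly(d)$, w.o.p.\ $\|Z\|^2\lesssim\|\E ZZ^\top\|+\|\E Z^\top Z\|+\kappa^2$. For positive semidefinite matrices, w.o.p.\ $\|Z\|\lesssim\|\E Z\|+\kappa$.
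\item (Talagrand.) For centered vectors in a Hilbert space, w.o.p.\ $\|Z\|$ is within $\wt O(\|\mathrm{Cov}\,Z\|^{1/2}+\kappa)$ of $(\E\|Z\|^2)^{1/2}$.
\item (Relative VC bound.) Suppose a class of sets has at most $e^h$ traces on any $2n$ points. Then w.o.p.\ every set $A$ in the class contains at most $2n\Pr[A]+O(h+L^2)$ of the $x_j$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gaussian isoperimetry \cite{l01}]\label{lem:iso}
Sets $A,A'$ at distance at least $R$ in a standard Gaussian space satisfy $\Pr[A]\Pr[A']\le e^{-R^2/4}$. A $\kappa$-Lipschitz function is sub-Gaussian about its mean with parameter $\kappa$.
\end{lemma}

The next lemma adapts the rotation argument of Maurey and Pisier \cite{p86}.

\begin{lemma}\label{lem:two}
Let $\mathcal G$ have negligible complement in a Gaussian space of dimension $\poly(d)$. Consider at most $e^{dL^2}$ functions, each $\kappa$-Lipschitz on pairs of points of $\mathcal G$ at distance at most $1$. For independent Gaussian points $z,z'$, w.o.p.\ each function $h$ satisfies $|h(z)-h(z')|\lesssim\kappa\sqrt d$.
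\end{lemma}
\begin{proof}
Cut the arc $z\cos\vartheta+z'\sin\vartheta$, $0\le\vartheta\le\pi/2$, into $N=\poly(d)$ equal steps. Let $\mathcal E$ be the event that all endpoints lie in $\mathcal G$ and all steps have length at most $1$. For large $N$ it holds w.o.p.

The endpoints of one step are $z_1\cos\iota\pm z_2\sin\iota$, with $\iota=\pi/(4N)$ and independent Gaussians $z_1,z_2$. Given $z_1$, extend $h$ from the points of $\mathcal G$ within $1/2$ of $z_1\cos\iota$ to a $\kappa$-Lipschitz function. On $\mathcal E$, the increment then agrees with an odd $2\iota\kappa$-Lipschitz function of $z_2$. By the triangle inequality, $(h(z)-h(z'))\one_{\mathcal E}$ has sub-Gaussian norm $O(\kappa)$. Take a union bound.
\end{proof}

\begin{lemma}[Young's estimate at the critical exponent]\label{lem:young}
Let $\delta:I\to U\subset\R^d$ be right-continuous, with initial value $u_0$. Let $h(t,\cdot)$ be $\ell(t)$-Lipschitz. Suppose that for all $u,u'\in U$ and all intervals $I'\subset I$,
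\[
\Big\|\int_{I'}(h(t,u)-h(t,u'))\,dt\Big\|\le\kappa_1\sqrt{|I'|}\,\|u-u'\|+\kappa_2|I'| .
\]
Then
\[
\Big\|\int_I(h(t,\delta(t))-h(t,u_0))\,dt\Big\|\lesssim\Big(\kappa_1\sqrt{|I|}+d^{-50}\int_I\ell\Big)\var(\delta)+\kappa_2|I| .
\]
\end{lemma}
\begin{proof}
Let $R=\var(\delta)$. Form a step function $\delta^i$ by resetting it to the current value of $\delta$ whenever the two differ by more than $2^{-i}R$. It has at most $4^i+1$ pieces, and $\delta^0=u_0$.

Apply the hypothesis on the $O(4^i)$ intervals where both $\delta^i$ and $\delta^{i+1}$ are constant. By Cauchy--Schwarz, passing from $\delta^i$ to $\delta^{i+1}$ costs $O(\kappa_1R\sqrt{|I|})+\kappa_2|I|$. Stop after $O(L)$ levels and use the Lipschitz bound.
\end{proof}

\begin{lemma}\label{lem:interp}
If $q$ is absolutely continuous and $q_1$ is continuous, then $\var(q)^2\le64\var(q_1)^2+32\|q-q_1\|_{L^2}\|\dot q\|_{L^2}$.
\end{lemma}
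\begin{proof}
Let $q$ have an increment of norm $h$ on $I$. If $q_1$ oscillates by more than $h/8$ on $I$, charge $h^2$ to $q_1$. Otherwise fix a value $z$ of $q_1$ on $I$. At one endpoint $\|q-z\|\ge h/2$. Along the adjacent piece of $q$ of length $h/4$ we have $\|q-q_1\|\ge h/8$. So $\int_I\|q-q_1\|\|\dot q\|\ge h^2/32$. Sum over a partition.
\end{proof}

\section{Technical Claims (Missing Proofs from Section~\ref{sec:main})}\label{sec:missing}

\subsection{Two preliminary bounds}

\begin{lemma}\label{lem:pop}
Suppose $\|w_r\|\ge\sqrt d/2$, $\ |\langle\hat w_r,\hat w_{r'}\rangle|\le1/2$ for $r\ne r'$, and $\|W\|\le M\sqrt m$ with $M\ge1$. For $x$ uniform on the sphere, $\|\mathrm{Cov}\,\varphi_W(x)\|\lesssim M^2/d^2$ and $\|\mathrm{Cov}\sgn(Wx)\|\lesssim M^2m/d$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the Gram matrix of the $\hat w_r$. By Schur's inequality, all its entrywise powers $\Gamma^{\circ q}$ with $q\ge1$ have norm at most $\|\Gamma\|\le4M^2m/d$. The second covariance is $\frac2\pi\arcsin\Gamma$ entrywise, a convex combination of such powers.

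For the first, let $\|U\|_F=1$ and $g\sim\N(0,I)$. The function $\sgn(w_r^\top g)u_r^\top g$ is even. Its Hermite component of degree $q\ge2$ corresponds isometrically to the symmetrization of $\hat w_r^{\otimes(q-1)}\otimes v_{rq}$, for some $\|v_{rq}\|\le\sqrt q\|u_r\|$.

So the degree $q$ component of the signed sum over $r$ has squared norm at most $q\|\Gamma\|$. For $q>L^2$, the components of different neurons have inner product at most $q2^{2-q}$. Those degrees therefore contribute at most $2$ in total. The variance of the sum is thus $\wt O(\|\Gamma\|)$. By conditioning on $\|g\|$, it is at least $d$ times the variance on the sphere. Divide by $4md$.
\end{proof}

Call a function on the sphere \emph{simple} if it is bounded by $1$ and is affine on each cell cut out by some four affine halfspaces. The next proof uses Maurey's sampling method, as in \cite{rv08}.

\begin{lemma}\label{lem:maurey}
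W.o.p.\ the following holds for all simple $h_r$ and all $\mu_r\ge0$ with $\sum_r\mu_r\le1$. Put $h=\sum_r\mu_rh_r$ and $\bar h=\sum_r\mu_r|h_r|$. For all $\lambda\in[d^{-2},1]$ and $|z|\le\lambda$,
\[
\sum_{j:\bar h(x_j)\le\lambda}(h(x_j)-z)^2\lesssim n\,\E_x(h(x)-z)^2+d\lambda .
\]
\end{lemma}
\begin{proof}
Fix a dyadic $t\in[d^{-5},2\lambda]$. Sample $q=\lceil L^2\lambda/t^2\rceil$ functions according to $\mu$, giving the remaining mass to the zero function. Let $h',\bar h'$ be the empirical versions of $h,\bar h$.

By Bernstein's inequality, at each fixed $x$ the following hold w.o.p. If $\bar h\le4\lambda$, then $|h'-h|\le t/4$. If $\bar h\le\lambda$, then $\bar h'\le2\lambda$. If $\bar h>4\lambda$, then $\bar h'>2\lambda$.

Hence for some choice of the sampled functions, the set $\{|h'-z|\ge3t/4,\ \bar h'\le2\lambda\}$ has two properties. It contains every $x_j$ with $|h-z|\ge t$ and $\bar h\le\lambda$. Its measure is at most $4\E(h-z)^2/t^2+1/n$.

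Such sets have $e^{\wt O(qd)}$ traces on $2n$ points. Indeed, fix first the traces of the $4q$ halfspaces and then the signs of the sampled functions. The remaining conditions are linear in $O(qd)$ parameters. By Lemma~\ref{lem:conc}, the number of these $x_j$ is $\wt O((n\E(h-z)^2+d\lambda)/t^2)$. Sum over $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}

Part (I1) consists of standard Gaussian and binomial tail bounds. The first statement of (I2) is the sub-Gaussian matrix norm bound with a union bound over $\binom nd$ subsets. The second is the relative VC bound for slabs. In (I3), the bound on $S_0$ follows from matrix Chernoff and Lemma~\ref{lem:pop}. The other quantities in (I3) are sums with the independent signs $a_r$, and Lemma~\ref{lem:conc} bounds them.

\emph{Proof of (I4).} Given $X$, consider the averages over $r$ of $\sgn\langle w_r^0,x_j\rangle$, of $\hat w_r^0$, and of $\sqrt d\,(|\langle\hat w_r^0,x_j\rangle|-c_d)$. All three are $\wt O(m^{-1/2})$. This gives $\|Q_0^\top Q_0-I\|\lesssim m^{-1/2}$ and $\|J_0^\circ Q_0\|\lesssim\rho$.

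For $j\ne l$, both $x_j^\top x_l$ and the average of $\sgn\langle w_r^0,x_j\rangle\sgn\langle w_r^0,x_l\rangle$ are $\wt O(d^{-1/2})$. So $\langle\varphi_0(x_j),\varphi_0(x_l)\rangle=\frac14\one_{j=l}+\wt O(1/d)$.

Split the rows of $J_0^\circ$ into two fixed blocks $Z_1,Z_2$, and condition on $W_0$ and $Z_2$. The columns of $Z_2Z_1^\top$ are independent and have squared norm $\wt O(n/d^2)$. By Lemma~\ref{lem:pop} their covariance has norm $\wt O(\|Z_2\|^2/d^2)$. Matrix Chernoff gives $\|Z_2Z_1^\top\|\lesssim\theta^{60}(1+\|J_0^\circ\|)$ w.o.p.

By Fubini, w.o.p.\ this holds for all but a negligible fraction of the splits. The off-diagonal part of $J_0^\circ J_0^{\circ\top}$ is four times the average of these blocks over all splits. This yields first $\|J_0^\circ\|\le1$ and then (I4).

\emph{Proof of (I5).} The function $h(x)=\langle\varphi_0(x),W_0\rangle$ is even and centered. Its values at the $x_j$ are $\wt O(1)$ w.o.p. As an element of $L^2$ of the sphere, it is a sum with independent signs $a_r$. Its mean squared norm is at least a constant, and its covariance has norm $\wt O(1/d)$ by Lemma~\ref{lem:pop}. So $\E_xh^2\ge c$ w.o.p., by Talagrand's inequality.

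Now condition on $W_0$ and $a$. Then $\xi$ is the centered sum of the independent matrices $\wt e_j\varphi_0(x_j)$. Each has norm $\wt O(1)$, and both of its second moment matrices have norm $\wt O(1/d)$. So $\|\xi\|^2\lesssim\alpha$.

The row $\xi_r$ has $\E\|\xi_r\|^2\ge\sum_j\E\wt e_j^{\,2}/(5m)\ge c\rho^2d$. Its covariance has norm $\wt O(\rho^2)$, and its summands have norm $\wt O(\rho)$. Lemma~\ref{lem:conc} gives both bounds on $\xi_r$.

For $\alpha\ge L^4$, the bound on $B^\top B$ follows from $X^\top X=(1+o(1))\alpha I$, $\ \|X^\top\one\|=O(\sqrt n)$ and $c_d^2d\to2/\pi$. The vector $y-f(W_0)-\wt e$ lies in the range of $B$. The vector $B^\top\wt e$ is a centered sum of norm $\wt O(\sqrt n)$, so $\|(I-P)\wt e\|\lesssim\sqrt d$. Finally, $\|\E_XJ_0^{\circ\top}\wt e\|_F=n\|\E_xh\varphi_0\|_F\lesssim\alpha$ by Lemma~\ref{lem:pop}. \qed

\subsection{Proof of Lemma~\ref{lem:jac}}

Consider a retained row $j$. At most $\tau^{2/3}m$ entries of $W_0x_j$ move by more than $\tau^{2/3}$. By (I1), at most $4\tau^{2/3}m$ entries change sign.

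Let $\|U\|_F=1$ and $D_r(x)=\frac12a_r(\sgn\langle w_r,x\rangle-\sgn\langle w_r^0,x\rangle)$. Entry $j$ of $(J^\circ(W)-J_0^\circ)U$ is the value at $x_j$ of $m^{-1/2}\sum_rD_r(x)u_r^\top x$ minus its mean.

Discard the terms with $|\hat u_r^\top x|>L/\sqrt d$. This changes the function negligibly in $L^2$. By Cauchy--Schwarz over the neurons that change sign, and by (I2), it changes the retained entries by a vector of squared norm $\wt O(\tau^{2/3})$.

What remains is $L/\sqrt d$ times a function $h$ as in Lemma~\ref{lem:maurey}, with $\mu_r=\|u_r\|/\sqrt m$. On retained rows $\bar h\le2\tau^{1/3}$, and $|\E h|\le\tau$. Lemmas~\ref{lem:maurey} and \ref{lem:pop} bound the squared norm by $\wt O(M^2n/d^2+\tau^{1/3})$.

For $S$, take a unit $v\in\R^m$ and $h=m^{-1/2}\sum_rv_rD_r$. The same two lemmas give $\sum_jh(x_j)^2\lesssim M^2\alpha+d\tau^{1/3}$ over the retained rows. \qed

\subsection{Proof of Lemma~\ref{lem:shape}}

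(a) Use Lemma~\ref{lem:jac} and $\|B\|\,\|Q(W')-Q(W)\|\lesssim\sqrt{\alpha/(md)}\,\|W'-W\|_F\le\theta^{57}$.

(b) Let $\bar J$ be the average of $J$ between $W$ and $W+\gamma_*G$. Since $\E G=0$, we have $f_*(W)-f(W)=\E(\bar J-K)\gamma_*G$. By (a), its norm is $\wt O(\theta^{10}\gamma_*\sqrt{md})$.

(c) By (I4) and (a), there are $E_1,E_2$ of norm $\wt O(\theta^{10})$ with
\[
J_*J_*^\top=\tfrac14I+E_1+BQ^\top QB^\top+BE_2+E_2^\top B^\top .
\]
Write $e^\parallel=(I-P)e$. From $\dot e=-J_*J_*^\top e$ we get
\[
\tfrac d{dt}\|e^\parallel\|\le-c\alpha\|e^\parallel\|+\wt O(\theta^{10})\sqrt\alpha\|Pe\|,\qquad
\|P\dot e+\tfrac14Pe\|\lesssim\theta^{10}\big(\|Pe\|+\sqrt\alpha\|e^\parallel\|\big).
\]
Let $N=\sqrt n+\|e(0)\|\lesssim\sqrt n$. As long as $\|Pe\|\le2sN$, the first inequality gives the stated bound on $\sqrt\alpha\|e^\parallel\|$, and hence on $\|B^\top e\|$. The second then gives $\|Pe(t)/s(t)-Pe(0)\|\lesssim\theta^{10}\sqrt n$, so the condition persists. The last bound of (c) follows from (I5), (b) and $\theta^7\sqrt m\le\sqrt n$.

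(d) The first two bounds follow by integrating (c). For the third, write $f_*(W)-f_*(W_0)=(\bar J^\circ+B\bar Q^\top)(W-W_0)$, with averages along the segment. Then $\|B\bar Q^\top(W-W_0)\|\lesssim\sqrt n$. The first $d$ coordinates of $\bar Q^\top(W-W_0)$ are $\beta(W)-\beta_0$. Use (I5) and (I3). \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

The bound for one row is immediate. For the main bound we may assume $J_1=J_2=K$. Indeed, the differences add $\wt O(\theta)(\tn\delta+\|\epsilon\|_{L^2})$ to $[Y]+\|\zeta\|_{L^2}$, which can be absorbed.

Let $R$ be the right side of the claim, and let $N=R+\sup\|\delta\|_F+\|\epsilon\|_{L^2}$. We have
\[
\tfrac12\tfrac d{dt}\|\delta\|_F^2=-\|\epsilon\|^2+\langle\epsilon,\zeta\rangle+\langle\delta,\dot Y\rangle .
\]
Lemma~\ref{lem:young} with $h(t,u)=\langle u,\dot Y_r\rangle$ bounds the integral of the last term by $\wt O(\tn\delta[Y])$. So $N^2\lesssim R^2+R\tn\delta$. It remains to show $\tn\delta\lesssim N$.

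Put $q=\int B^\top\epsilon$. Integration by parts gives $\delta=Qq+Z$, where
\[
Z=\delta(0)+Y+\int J_0^{\circ\top}\epsilon-\int\dot Qq .
\]
We have $Q^\top Q=I+o(1)$, and $\int\|\dot Q\|\lesssim\rho$ by Lemma~\ref{lem:shape}(d). Hence $\sup\|q\|\lesssim N$ and $\tn Z\lesssim N$.

Let $Q^+=(Q^\top Q)^{-1}Q^\top$, so that $q=Q^+\delta-Q^+Z$. Then $\var(Q^+Z)\lesssim N$. Since $BQ^\top\delta=\zeta-\epsilon-J_0^\circ\delta$, we have $\|Q^+\delta\|_{L^2}\lesssim N/\sqrt\alpha$. Also $\|\dot q\|_{L^2}\lesssim\sqrt\alpha N$. Lemma~\ref{lem:interp} gives $V(q)\lesssim N$.

Finally, $V((Qq)_r)\lesssim m^{-1/2}V(q)(1+\int\|\dot w_r\|/\sqrt d)$. Summing squares gives $\tn{Qq}\lesssim N$. \qed

\section{Averaging Implies Stability}\label{sec:stab}

Here ``good'' means good up to a fixed time $t_1$. Primes refer to a second sample. We write $\delta=W'-W$ and $\epsilon=e'-e$.

We will use the following elementary bound twice. Let $\psi$ and $\psi'$ be bounded, with $\psi'$ negligible outside an interval $|z|\lesssim1$. For $\gamma\ge d^{-2}$ and $|z|,|\Delta|\lesssim\sqrt d$,
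\begin{equation}\label{eq:dyadic}
\Big|\psi\Big(\frac{z+\Delta}\gamma\Big)-\psi\Big(\frac z\gamma\Big)\Big|\lesssim|\Delta|\sum_{\gamma'=2^i\gamma\le d}\frac{\one\{|z|\le\gamma'\}}{\gamma'},
\end{equation}
where $i\ge0$. Indeed, the left side is $O(\min\{1,|\Delta|/\gamma\})$, and it is a negligible multiple of $|\Delta|$ unless $|z|\lesssim|\Delta|+\gamma$.

\begin{lemma}[Arbitrary perturbations]\label{lem:lip}
Two good samples at Euclidean distance $R\le2L$ satisfy $\max_rV(\delta_r)\lesssim R$ and
\[
\tn\delta+\|\epsilon\|_{L^2}+\sup_t\big(\|\epsilon\|_\infty+\|P'e'-Pe\|\big)\lesssim\theta FR .
\]
If $X=X'$, the right side can be replaced by $R$.
\end{lemma}
\begin{proof}
We argue up to the first time that $\|\delta\|_F=\sqrt m$. The conclusion shows that this never happens. With all Jacobians computed on $X$,
\[
\dot\delta=J_*(W')^\top\epsilon+\dot\Xi+\dot Y,\qquad\epsilon=-\bar J\delta+\zeta .
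\]
Here $\bar J$ is the average of $J_*$ between $W$ and $W'$, and $\dot\Xi=(J_*(W')-J_*(W))^\top e$. The vector $\zeta$ is the change in $y-f_*(W')$ caused by the change of data. Finally $Y=Y^1+Y^2+Y^3$, where, with $\delta x_j=x_j'-x_j$,
\begin{gather*}
\dot Y_r^1=\frac{a_r}{2\sqrt m}\sum_je_j'\,\delta x_j,\qquad
\dot Y_r^2=\frac{a_r}{2\sqrt m}\sum_je_j'\,(S_*')_{jr}\,\delta x_j,\\
\dot Y_r^3=\frac{a_r}{\sqrt m}\sum_je_j'\big(\sigma_*(w_r'^\top x_j')-\sigma_*(w_r'^\top x_j)\big)x_j .
\end{gather*}
Note that $\|X'-X\|_F\lesssim R/\sqrt d$ and $W'\in\cR(2\theta^{60})$. By (G5) and Lemma~\ref{lem:young}, $[\Xi_r]\lesssim\theta V(\delta_r)$. So $\Xi$ can be absorbed, and Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:master}
\tn\delta+\|\epsilon\|_{L^2}\lesssim\|\delta(0)\|_F+\|\zeta\|_{L^2}+[Y],\qquad V(\delta_r)\lesssim\|\delta_r(0)\|+\rho\|\epsilon\|_{L^2}+[Y_r].
\end{equation}
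If $X=X'$, then $Y=0$ and $\|\zeta\|\le R$. In general we bound the four terms as follows.

\emph{The term $\zeta$.} For $x$ between $x_j$ and $x_j'$ we have $\|W'x-W_0'x_j'\|\le2\theta^{60}\sqrt m$. Counting sign changes as in Lemma~\ref{lem:jac}, the vector $a\circ\sigma_*(W'x)/\sqrt m$ is within $O(\theta^{20})$ of $p_j'$. By (G2), the gradient of the smoothed network in $x$ has norm $O(\theta^{20}\sqrt m)$. So $\|\zeta\|\lesssim\theta^5FR$.

\emph{The term $Y^1$.} By (I5) we can write $\dot Y^1=QB^\top\zeta_1$, with $\|\zeta_1\|\lesssim\|e'\|\|X'-X\|/\sqrt\alpha\lesssim R$. This differs from $J_*(W')^\top\zeta_1$ by $\wt O(R)$. Replacing $\epsilon$ by $\epsilon+\zeta_1$ shows that $Y^1$ costs only $\wt O(R)$ in the first bound of \eqref{eq:master}.

\emph{The term $Y^2$.} By (I3) and Lemma~\ref{lem:jac}, $\|S_*'\|\lesssim\theta^{10}\sqrt{md}$. So $\|\dot Y^2\|_F\lesssim\theta^{10}FR$.

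\emph{The term $Y^3$.} Let $\Lambda_{rj}=\sup_t|w_r'^\top\delta x_j|$. Then $\|\Lambda_r\|\lesssim R$, and $\|\Lambda\|_F\lesssim R\sqrt{m/d}$ by (G3). By \eqref{eq:dyadic}, Cauchy--Schwarz, \eqref{eq:loc} and (G4),
\[
\|Y_r^3(I)\|\lesssim\frac{\|\Lambda_r\|}{\sqrt m}\max_{\gamma\ge\gamma_*}\frac1\gamma\Big(\frac{\|b'_{r,I,0}(\gamma)\|}{\sqrt d}+F|I|\Big)\lesssim\theta^{16}\sqrt{|I|}\,\|\Lambda_r\| .
\]
So $[Y^3]\lesssim\theta FR$.

This proves the bound on $\tn\delta+\|\epsilon\|_{L^2}$. For single rows, use $[Y_r^1]+[Y_r^2]\lesssim\rho R$ and $\rho F\le1$. The pointwise bounds follow from $\epsilon=-\bar J\delta+\zeta$. Indeed, the rows of $\bar J$ have norm at most $1$, $\ \|P\bar J\|\le1$, and $\|P'-P\|\lesssim R/\sqrt n$.
\end{proof}

\begin{lemma}[Resampling one coordinate]\label{lem:resample}
Suppose the sample is good w.o.p. Fix $r$ and $\vartheta\in[d^{-2},1]$, and let $u_0=\hat w_r^0$. Replace each $u_0^\top g_j$ by $u_0^\top g_j\cos\vartheta+N_j\sin\vartheta$, with independent standard Gaussians $N_j$. Then w.o.p.
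\[
\|\epsilon\|_{L^2}\lesssim\vartheta\sqrt m,\qquad V(\delta_r)\lesssim\vartheta\sqrt d .
\]
\end{lemma}
\begin{proof}
Increase the angle from $0$ to $\vartheta$ in steps $\iota\asymp d^{-100}$. Every intermediate sample has the original law, so w.o.p.\ all of them are good. It suffices to prove the bounds for one step, with $\iota$ in place of $\vartheta$.

Take the primed sample to be the start of the step. The angular derivative of the resampled coordinates is a standard Gaussian vector independent of that sample. Up to an error $\wt O(\iota^2)$, the vector $\delta x_j$ is therefore an independent standard Gaussian times $\iota v_j/\|g_j'\|$, where $v_j=u_0-(u_0^\top x_j')x_j'$.

Up to errors $\iota^2d^{20}$, the quantities $\zeta$ and $Y$ in \eqref{eq:master} are linear in these Gaussians. So w.o.p.\ their norms are $\wt O(1)$ times their root mean squares, simultaneously on a fine grid of times and intervals. We drop the primes.

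The gradient of the smoothed network at $x_j$ is $\beta/2+W^\top(a\circ S_{*j})/(2\sqrt m)$, and it has norm $O(\sqrt m)$. By (G1), the sum over $j$ of its squared inner products with $v_j$ is $\wt O(n/\theta^2+\|S_*\|^2+\alpha m)=\wt O(md)$. So $\|\zeta\|\lesssim\iota\sqrt m$.

Each row of $\dot Y^1+\dot Y^2$ has norm $\wt O(\iota\rho)$.

Let $\lambda_l=1+\sup_t|w_l^\top u_0|$. Wherever $\sigma_*'(w_l^\top x_j)$ is not negligible, $|w_l^\top v_j|\le\lambda_l$. By (G4),
\[
\|Y_l^3(I)\|\lesssim\frac{\iota\lambda_l}{\gamma_*\sqrt{md}}\big(\|b_{l,I,0}(L\gamma_*)\|+|I|\big)\lesssim\iota\lambda_l\sqrt{|I|}.
\]
We have $\sum_l\lambda_l^2\lesssim m$ by (G3), and $\lambda_r\lesssim\sqrt d$. Now apply \eqref{eq:master} and $\rho\sqrt m\le\sqrt d$.
\end{proof}

\section{Stability Implies Averaging}\label{sec:avg}

Fix signs $a$ for which Lemmas~\ref{lem:init}, \ref{lem:jac} and \ref{lem:maurey} fail with negligible conditional probability. This excludes a negligible set of signs. Until Section~\ref{sec:close} we fix $t_1$ and assume that the sample is good up to $t_1$ w.o.p. Our goal is to prove (G1)--(G5) with their right sides halved.

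The set of good samples is invariant under rotations of $\R^d$, permutations of the labelled inputs, and permutations of neurons of equal sign. The paths $W$ and $e$ are $d^5$-Lipschitz in time. So it suffices to consider times on a grid of polynomially small mesh.

\subsection{From typical indices to all indices}

\begin{lemma}\label{lem:transfer}
Consider a notion of typical index that respects the permutations above. Each of the following holds for all good samples outside a set of probability $d^{3}e^{-L^2/8}$.
\begin{enumerate}
\item Suppose that in every good sample half of the neurons of each sign are typical. Then each $r$ is typical in some good sample within distance $L$ that has the same inputs and labels.
\item Suppose that in every good sample half of the inputs are typical. Then each $j$ is typical in some good sample within distance $2L$.
\end{enumerate}
\end{lemma}
\begin{proof}
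For the first part, condition on the $g_j$. Let $A'$ be the set of good samples in which $r$ is typical. Let $A$ be the set of good samples at distance at least $L$ from $A'$. By symmetry $\Pr[A']\ge\frac12\Pr[\text{good}]\ge\frac12\Pr[A]$. Lemma~\ref{lem:iso} gives $\Pr[A]\le2e^{-L^2/8}$.

For the second part, there is an index $j'$ such that, with probability at least $1/3$, the sample is good and $j'$ is typical. Exchanging $y_j$ and $y_{j'}$ moves $y$ by less than $3$, and gives the same property to $j$. Apply Lemma~\ref{lem:iso}. In both parts, finish with a union bound over the index.
\end{proof}

\begin{lemma}\label{lem:G12}
Outside a set of probability $e^{-L^2/9}$, good samples satisfy (G1) and (G2) with halved bounds.
\end{lemma}
\begin{proof}
Fix $t$ and put $\Delta=W-W_0$. We have $\|\Delta\|_F^2\lesssim n$ and $\sum_r(\beta^\top\hat w_r^0)^2\lesssim m$. So most neurons satisfy $\|\Delta_r\|\lesssim\rho\sqrt d$ and $|\beta^\top\hat w_r^0|\lesssim1$. Call these typical. By Lemma~\ref{lem:lip}, passing to the nearby sample of Lemma~\ref{lem:transfer} changes both quantities by $\wt O(1)$.

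Next, $\|e\|^2\lesssim n$ and $\sum_j\|\Delta x_j\|^2\lesssim n\alpha$. Also
\[
\sum_j\|\Delta^\top p_j\|^2\lesssim n\|\beta-\beta_0\|^2+\|\Delta\|_F^2\|S_0\|^2/m\lesssim nd .
\]
So most inputs satisfy $|e_j|+|(Pe)_j|\lesssim1$, $\ \|\Delta x_j\|\lesssim\sqrt\alpha$ and $\|W^\top p_j\|\lesssim\sqrt d$.

Passing to a nearby sample changes the first quantity by $\wt O(\theta F)$ and the second by $\wt O(\sqrt{m/d})$. It moves $W_0x_j$ by $\wt O(\sqrt{m/d})$, so by (I1) it moves $p_j$ by $\wt O(d^{-1/6})$. Thus it changes the third quantity by $\wt O(d^{-1/6}\sqrt m)$.
\end{proof}

\subsection{Neurons cross the activation boundaries quickly}

\begin{lemma}\label{lem:G4}
Outside a set of probability $e^{-L^2/9}$, good samples satisfy (G4) with halved bound.
\end{lemma}
\begin{proof}
Write $b=b_{r,I,u}(\gamma)$. We show
\begin{equation}\label{eq:occ}
\|b\|^2\lesssim\theta^{75}md\gamma^2|I|+F^2d|I|^2 .
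\end{equation}
This suffices because $F^2d=\theta^{30}m$. For $\gamma\ge1$ it follows from $\|b\|^2\lesssim n|I|$, so let $\gamma\le1$. Put $t_0=L^3/\alpha$. By splitting $I$, we may assume that either $I\subset[0,t_0]$, or $I\subset[t_0,t_1]$ and $|I|\le1$.

In the first case (I2) gives $\|b\|^2\lesssim F^2(n\gamma+d)|I|^2$. Since $n\gamma\le d+n^2\gamma^2/d$, $\ |I|\lesssim d/n$ and $F^2n\le\theta^{150}md$, we obtain \eqref{eq:occ}.

In the second case $\|b\|^2\le\iint_{I\times I}Z(t,t')$. Here $Z(t,t')$ is the sum of $e_j(t)^2$ over those $j$ for which $|(w_r+u)^\top x_j|\le\gamma$ at both times. We claim that
\begin{equation}\label{eq:twotime}
Z(t,t')\lesssim Fn\gamma\min\Big\{1,\frac\gamma{\rho|t-t'|}\Big\}+F^2d .
\end{equation}
Integrating gives \eqref{eq:occ}, since $Fn/\rho=F\rho\,md\le\theta^{75}md$. To prove the claim, fix distinct grid times $t,t'$. We establish two properties of most neurons and then transfer them.

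\emph{The residual does not concentrate on a pair of slabs.} Define
\[
M_r(\gamma,\nu)=\sup_{v,v'}\sum_je_j(t)^2\,\one\big\{|v^\top x_j|\le\gamma/\sqrt d,\ |v'^\top x_j|\le\nu/\sqrt d\big\},
\]
where $v,v'$ are unit vectors within $1/40$ of $\hat w_r^0$ and $\hat\xi_r$ respectively. Pick a maximizing pair for each $r$. Let $h$ be the average of the $m$ indicator functions, and let $\bar\nu=\min\{\nu,1\}$.

By (I5), $\hat w_r^0$ and $\hat\xi_r$ are nearly orthogonal, so each indicator has mean $O(\gamma\bar\nu)$. If the four reference vectors of two neurons have inner products at most $1/20$ in absolute value, the product of their indicators has mean $O(\gamma^2\bar\nu^2)$. The matrix of all $2m$ reference vectors has squared norm $\wt O(m/d)$. So this condition fails for only a fraction $\wt O(1/d)$ of the pairs, and
\[
\E h^2\lesssim\gamma^2\bar\nu^2+\gamma\bar\nu/d .
\]
By Lemma~\ref{lem:maurey}, the number $k$ of inputs with $\lambda/2<h(x_j)\le\lambda$ is $\wt O(n\E h^2/\lambda^2+d/\lambda)$. Their contribution to $\sum_je_j^2h(x_j)$ is at most
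\[
\lambda\min\{F\|e\|\sqrt k,\ F^2k\}\lesssim F\|e\|\sqrt{n\E h^2}+F^2d .
\]
Sum over dyadic $\lambda$ and apply Markov's inequality. All but $o(m)$ neurons satisfy, for all $\gamma,\nu\ge d^{-2}$,
\begin{equation}\label{eq:slab}
M_r(\gamma,\nu)\lesssim Fs(t)n\gamma\bar\nu+F^2d .
\end{equation}
Only $O(L^2)$ dyadic pairs $(\gamma,\nu)$ need to be checked here.

\emph{The velocity is close to $s\xi_r$.} Let $R_1\lesssim1$ be the bound on $V(\delta_r)$ that Lemma~\ref{lem:lip} gives at distance $L$. At times after $t_0$, define
\[
D_r=\sup_{\|u_r\|\le R_1}\big\|\big(J_*^\circ(W+U)^\top e\big)_r-s\xi_r\big\| .
\]
The expression depends only on row $r$ of $U$, so one matrix $U$ attains all these suprema.

Since $\|U\|_F\le R_1\sqrt m$, (I2) shows that fewer than $d$ inputs have $\|Ux_j\|>\theta^{60}\sqrt m$. They contribute $\wt O(F\sqrt d)=\wt O(\theta^8s\sqrt n)$ to $(J_*^\circ(W+U)-J_0^\circ)^\top e$. Lemma~\ref{lem:jac} with $M\lesssim1$ handles the other inputs. Together with Lemma~\ref{lem:shape}(c), this gives $\sum_rD_r^2\lesssim\theta^2s^2n$. By (I5), all but $o(m)$ neurons satisfy
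\begin{equation}\label{eq:vel}
\int D_r\le\frac{\|\xi_r\|}{200}\int s,
\end{equation}
where both integrals are over the interval between $t$ and $t'$.

\emph{Transfer.} Call $r$ typical if \eqref{eq:slab} and \eqref{eq:vel} hold. For any $r$, Lemma~\ref{lem:transfer} supplies a nearby primed sample with the same inputs in which $r$ is typical. After time $t_0$, Lemmas~\ref{lem:lip} and \ref{lem:shape}(c) give
\[
\|w_r-w_r'\|\le R_1,\qquad\|e-e'\|\lesssim1+\theta^{10}s\sqrt d\lesssim\theta^{10}s\sqrt d .
\]
The last step uses $s\sqrt d\ge\theta^7/\rho$. Since $\dot W=J_*^{\circ\top}e+QB^\top e$,
\[
\|\dot w_r-s\xi_r'\|\le D_r'+O\big(\rho\|e-e'\|+\|B^\top e\|/\sqrt m\big)\le D_r'+o(s\|\xi_r'\|).
\]
So the chord $w_r(t')-w_r(t)$ has length at least $cs(t)\rho\sqrt d\,|t-t'|$. Up to sign, its direction is within $1/40$ of $\hat\xi_r'$.

An input counted in $Z(t,t')$ has inner product at most $2\gamma$ in absolute value with this chord. Hence
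\[
Z(t,t')\le2M_r'(2\gamma,\nu)+2\|e-e'\|^2,\qquad\nu=\frac{C\gamma}{s(t)\rho|t-t'|} .
\]
Now \eqref{eq:slab} gives \eqref{eq:twotime}.
\end{proof}

\subsection{High frequencies}

Fix an even Gevrey cutoff of order two that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $k_\gamma$ be the kernel whose Fourier transform is this cutoff evaluated at $\gamma\omega$.

For $h=\sigma_*$ or $h=\sigma-\sigma_*$, write $h*(k_\gamma-k_{2\gamma})=\psi(\cdot/\gamma)$. The Fourier transform of $\psi$ is supported in $\frac12\le|\omega|\le2$. The function $\psi$ and its first three derivatives are $O(e^{-c\sqrt{|z|}})$, uniformly in $\gamma$. This is because the multipliers involved are bounded and analytic near that support.

For $h=\sigma-\sigma_*$, the same holds after dividing $\psi$ by its amplitude $\min\{1,\gamma_*^2/\gamma^2\}$. For $h=\sigma_*$, the pieces with $\gamma<\gamma_*/L$ are negligible. We call the normalized functions $\psi$ and $\psi'$ the \emph{bands} at scale $\gamma$.

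A \emph{weight of order $k$} is a vector $\chi\in\R^n$ of the following form. It vanishes on a set of at most $kd$ indices. Elsewhere $\chi_j=\prod_{l\le k}\sqrt d\,v_l^\top x_j$, where the $v_l$ are unit vectors and every factor is at most $L^2$ in absolute value.

\begin{lemma}\label{lem:band}
There is $\gamma_1=L^{-O(1)}$, not depending on $C_0$, such that w.o.p.\ the following holds. Let $\psi$ be a band at a dyadic scale $\gamma\in[d^{-2},\gamma_1]$, and let $\chi$ be a weight of order at most two. For all $r$, all $I$ and all right-continuous $\delta$ with $\sup\|\delta\|\le\sqrt d/200$,
\[
\Big|\int_I\sum_je_j\chi_j\,\psi\Big(\frac{(w_r+\delta)^\top x_j}\gamma\Big)dt\Big|\lesssim\theta^{30}\sqrt{md|I|}\,\big(\gamma\sqrt d+\var(\delta)\big)+\theta^{14}\sqrt{md}\,|I| .
\]
\end{lemma}
\begin{proof}
Fix $r$ and $\gamma$, and take $\vartheta=L\gamma$ in Lemma~\ref{lem:resample}. The two samples there are exchangeable. So we may regard the actual sample as the resampled version of a primed sample. Condition on a good primed sample. Put
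\[
\mathcal B=\theta^{30}\gamma d\sqrt{m|I|}+\theta^{14}\sqrt{md}\,|I| .
\]

\emph{Step 1: constant shifts.} We show that for weights of order at most three and $\|u\|\le\sqrt d/100$,
\begin{equation}\label{eq:fresh}
\Big|\int_I\sum_je_j'\chi_j\,\psi\Big(\frac{(w_r'+u)^\top x_j}\gamma\Big)dt\Big|\lesssim\mathcal B ,
\end{equation}
and that the same holds with the derivative of $\psi$ in place of $\psi$.

Fix $I$, $u$, the vectors $v_l$ and the zero set of $\chi$. W.o.p.\ all $|N_j|\le L$. So we may assume that, off the zero set, the factors of $\chi$ evaluated on the primed inputs are at most $2L^2$.

Replace $x_j$ by $g_j/\|g_j'\|$, both in $\chi$ and in $\psi$. This multiplies $x_j$ by $1+\wt O(1/d)$, and costs $\wt O(\alpha|I|)\lesssim\mathcal B$ in total.

Now the terms are independent over $j$. At each time, term $j$ is a polynomial of degree at most three in $N_j$, multiplied by $\psi(z+\kappa N_j)$. Here $z$ does not depend on $N_j$, and
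\[
\kappa=\frac{\sin\vartheta\ \langle w_r'+u,\hat w_r^0\rangle}{\gamma\|g_j'\|}\in[L/2,2L].
\]
Since $\psi$ has no frequency below $1/2$, the mean of this term is negligible.

For $|N_j|\le L$, the term is negligible unless $|(w_r'+u)^\top x_j'|\le L^5\gamma$. So its time integral is $\wt O(b'_{r,I,u}(L^5\gamma)_j)$ up to a negligible error. Condition on all $|N_j|\le L$, which preserves independence and changes the means negligibly. By Hoeffding's inequality and (G4), the sum is $\wt O(\mathcal B)$ with probability $1-e^{-dL^2}$.

There are $e^{O(dL)}$ zero sets. A net of polynomially small mesh for $(I,u,v_1,v_2,v_3)$ also has size $e^{O(dL)}$. Intervals shorter than $d^{-20}$ satisfy \eqref{eq:fresh} trivially. A union bound proves \eqref{eq:fresh}.

\emph{Step 2: moving shifts.} Let $\chi$ have order at most two, and compare two constant shifts $u,u'$. The indices exceptional for the direction of $u-u'$ contribute $\wt O(Fd|I|)=\wt O(\theta^{15}\sqrt{md}\,|I|)$. For the others, differentiate along the segment and apply \eqref{eq:fresh} with a weight of one higher order. If $\|u-u'\|>\gamma\sqrt d$, apply \eqref{eq:fresh} to each shift instead.

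This verifies the hypothesis of Lemma~\ref{lem:young} with $\kappa_1\lesssim\theta^{30}\sqrt{md}$ and $\kappa_2\lesssim\theta^{14}\sqrt{md}$. Apply that lemma to the path $\delta+w_r-w_r'$. By Lemma~\ref{lem:resample}, $V(w_r-w_r')\lesssim\gamma\sqrt d$. We choose $\gamma_1\le L^{-3}$ so that this is at most $\sqrt d/200$.

Finally, replacing $e'$ by $e$ costs $\wt O(\sqrt{n|I|}\,\|e-e'\|_{L^2})=\wt O(\gamma\sqrt{nm|I|})\lesssim\mathcal B$.
\end{proof}

\subsection{Low frequencies}

We take $\gamma_1$ dyadic and let $\psi_0$ be the derivative of $\sigma_**k_{2\gamma_1}$. Both $\psi_0$ and its derivative are $\wt O(1)$. For $\|w\|\le2\sqrt d$ and unit $v$, put $\Theta_j=\psi_0(w^\top x_j)(v^\top x_j)^2$. By \eqref{eq:loc}, $\|\Theta\|\lesssim1$.

\begin{lemma}\label{lem:low}
On good samples within distance $2L$, the functions
\[
h_1=\Big(\sum_r\sup_t\langle w_r-w_r^0,v\rangle^2\Big)^{1/2},\qquad h_2=\langle Pe(t),\Theta\rangle
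\]
are $\wt O(F)$-Lipschitz. W.o.p.\ both are $\wt O(\theta^{15}\sqrt m)$ for all $t,w,v$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:lip} bounds the changes of $h_1$ and of $Pe$. At distance $R$, the change of $\Theta$ contributes at most
\[
\wt O(R)\,\big\|Pe\circ\big(Xv\circ Xv+\tfrac1d\one\big)\big\|\lesssim R\big(\|Pe\|/d+\|Pe\|_\infty\big)\lesssim FR .
\]

Apply Lemma~\ref{lem:two} to a net of triples $(t,w,v)$. As the second sample, take a uniformly random rotation of an independent sample. By Fubini, w.o.p.\ the comparison holds for all but a negligible fraction of the rotations. So each function is within $\wt O(F\sqrt d)=\wt O(\theta^{15}\sqrt m)$ of its average over all rotations of a good sample.

Rotating the sample amounts to rotating $(w,v)$. The average of $h_1$ is at most $d^{-1/2}\int\|\dot W\|_F\lesssim\sqrt\alpha$. The average of $h_2$ is zero, because the average of $\Theta$ is a multiple of $\one$ and $P\one=0$.
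\end{proof}

\subsection{Proof of Proposition~\ref{pro:good}}\label{sec:close}

The failure probabilities in Lemmas~\ref{lem:band} and \ref{lem:low} depend on the probability of being good. They must not be compounded along the induction. We remove this dependence by using isoperimetry once more.

\begin{lemma}\label{lem:G35}
Outside a set of probability $2e^{-L^2/4}$, good samples satisfy (G3) and (G5) with halved bounds.
\end{lemma}
\begin{proof}
The good samples that satisfy the conclusions of Lemmas~\ref{lem:band} and \ref{lem:low} have probability at least $1/2$. By Lemma~\ref{lem:iso}, we may assume that our good sample is within distance $L$ of such a primed sample. By the Lipschitz property, the bounds of Lemma~\ref{lem:low} hold for our sample too. This gives (G3).

For (G5), fix a unit $v$ and split $\sigma_*'$ in $v^\top A_{r,I,u}v$ into $\psi_0$ and the rest. By Lemmas~\ref{lem:low} and \ref{lem:shape}(d), the part $\psi_0$ contributes $\wt O(\theta^{15}|I|+\sqrt{d|I|/m})$. In the rest, the indices exceptional for $v$ contribute $\wt O(F|I|/(\gamma_*\sqrt m))=\wt O(\theta^{17}|I|)$.

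It remains to treat each band with $\gamma_*/L\le\gamma\le\gamma_1$ on the other indices. Its contribution is $1/(\gamma d\sqrt m)$ times an integral as in Lemma~\ref{lem:band}, with $\chi_j=d(v^\top x_j)^2$.

Apply that lemma to the primed sample, with the same zero set and with $\delta=u+w_r-w_r'$. By Lemma~\ref{lem:lip}, $\var(\delta)\lesssim1\le\gamma\sqrt d$, so the result is $\wt O(\mathcal B)$. Replacing $e'$ by $e$ costs $\wt O(F\sqrt{n|I|})\lesssim\mathcal B$. By \eqref{eq:dyadic}, Cauchy--Schwarz and (G4), replacing $X'$ by $X$ costs
\[
\wt O(\sqrt n\,|I|)+\wt O(1)\max_{\gamma'\ge\gamma}\|b_{r,I,u}(\gamma')\|/\gamma'\lesssim\mathcal B .
\]
Finally, $\mathcal B/(\gamma d\sqrt m)\lesssim\theta^{16}\sqrt{|I|}$. Altogether $\|A_{r,I,u}\|\lesssim\theta^{15}\sqrt{|I|}$.
\end{proof}

\paragraph{Induction on time.}
The sample is good up to time $0$ w.o.p. Only the bound on $|e_j|+|(Pe)_j|$ is not immediate from Lemma~\ref{lem:init}. Hoeffding's inequality in the signs gives $|f_*(W_0)_j-f(W_0)_j|\lesssim\gamma_*$, so $|e_j|\lesssim1$. Each $e_j$ equals $-\beta_0^\top x_j/2$ plus an even function $h_j$ of $x_j$, with $|h_j|\lesssim1$. Thus $Pe=Ph$, and we may subtract the mean of $h$.

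Flipping the signs of the $x_j$ preserves their law, the vector $h$ and $X^\top X$. So by Hoeffding's inequality, each entry of $X(X^\top X)^{-1}X^\top$ applied to $h$ or to $\one$ is $\wt O(\alpha^{-1/2})$. The range of $B$ is spanned by the range of $X$ and by $\one$, so $\|Ph\|_\infty\lesssim1$. We include this event when fixing the signs $a$.

Now suppose the sample is good up to $t_1$ w.o.p. By Lemmas~\ref{lem:G12}, \ref{lem:G4} and \ref{lem:G35}, outside an additional set of probability $3e^{-L^2/9}$ all of (G1)--(G5) hold with halved bounds. The integrands and time derivatives involved are at most $d^5$. So such a sample is good up to $\min\{T,t_1+d^{-20}\}$.

There are at most $d^{21}$ steps, and each adds at most $3e^{-L^2/9}$ to the failure probability. Hence the induction hypothesis persists, and the sample is good up to $T$ w.o.p.

\paragraph{Proof of Eq.~\eqref{eq:relu}.}
With $\sigma_*$ in place of $\sigma$, the left side is $\wt O(\theta V(\delta)\sqrt{|I|})$ by (G5) and Lemma~\ref{lem:young}. It remains to bound the contribution of $\sigma-\sigma_*$, tested against a unit vector $v$.

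The indices exceptional for $v$ contribute $\wt O(F\sqrt{d/m}\,|I|)=\wt O(\theta^{15}|I|)$. On the other indices we split $\sigma-\sigma_*$ into three parts.
\begin{itemize}
\item Its convolution with $k_{2\gamma_1}$ is $\wt O(\gamma_*^2)$ pointwise. This contributes $\wt O(\gamma_*^2\sqrt{n\alpha/m}\,|I|)=\wt O(\theta^{15}|I|)$.
\item For a band with $d^{-2}\le\gamma\le\gamma_1$, apply Lemma~\ref{lem:band} with $t_1=T$ and a weight of order one, and divide by $\sqrt{md}$. The amplitude times $\gamma\sqrt d$ is at most $\theta^{-2}$. So the contribution is $\wt O\big(\sqrt{|I|}\,(\theta^{30}\var(\delta)+\theta^{14})\big)$.
\item The remainder is bounded, and it is negligible outside $|z|\lesssim d^{-2}$. By (I2), at each time it involves $\wt O(d)$ inputs. They contribute $\wt O(F\sqrt{d/m}\,|I|)$.
\end{itemize}
Summing these bounds completes the proof. \qed

\end{document}
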